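# Limits of Mobility-Aware Cluster Federated Learning: A Two-Thirds Law for the Cluster Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated learning with mobile users, each access point (AP) keeps a cluster model for a set of users that keeps changing. Feng et al. proposed a mobility-aware method for training such models. Their convergence bound does not depend on mobility, but it concerns only the global model. We determine how well the cluster models can be trained. Let $q$ be the probability that a user changes cell in a round, $\epsilon_g$ the divergence between cluster and global gradients, $L$ the smoothness constant and $\Delta$ the initial gap. For large clusters and exact gradients, the best achievable mean squared gradient of the current cluster loss has order
$$\min\{\epsilon_g^2,\ (q\,\epsilon_g L\Delta)^{2/3}\},$$
up to the cube root of a logarithm. The lower bound covers every randomized algorithm, even though the users' losses never change and the cloud may aggregate in every round. The two-thirds rate is attained by the conventional edge update with a periodic reset. Mini-batch noise adds a second term, with exponent $2/5$.

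**Index Terms**—Hierarchical federated learning, user mobility, cluster models, lower bounds.

## I. Introduction

Hierarchical federated learning (HFL) places edge APs between the users and the cloud [2]. Feng et al. [1] analyzed HFL when users move between APs according to a Markov chain. They also proposed mobility-aware cluster federated learning (MACFL), which accepts uploads from roaming users and aims to learn personalized cluster models alongside the global one. Their bound for MACFL does not involve the staying probability. Chen et al. [3] later showed that mobility can even speed up training.

These analyses measure the global loss. A cluster model, however, is meant to fit the users who are in the cell now. Transferring a global guarantee to their loss costs an additive term of order $\epsilon_g^2$, which the global model achieves without any personalization. It is therefore open whether the mobility-free guarantee of [1] extends to the cluster models, and how far the term $\epsilon_g^2$ can be reduced.

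The closest work on changing populations is by Chang et al. [4]. They bound nonconvex stationarity by the descent achieved within each session of fixed membership, and they propose warm starts built from earlier models. They give neither a rate in the turnover probability nor a lower bound. Hendrickx and Rabbat [5] study stability under arrivals and departures for strongly convex losses. Online nonconvex optimization is treated in [6], [7], and tracking lower bounds for strongly convex objectives appear in [8]. The lower bounds in [6], [8] supply a new function at each step.

Three difficulties set our problem apart. *Firstly*, no new function ever appears. The network has one fixed loss per user, and an algorithm may study all of them for a very long time. *Secondly*, the cluster changes at random and by a small fraction at a time, so an excellent warm start is always available. *Finally*, the cluster gradient can move by order $\sqrt q\,\epsilon_g$ per round, and treating this drift as adversarial gives the wrong exponent.

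This paper makes the following contributions.

- We show that the conventional edge update, reset periodically, reduces the cluster error from $\epsilon_g^2$ to order $(q\epsilon_gL\Delta)^{2/3}$.
- We construct fixed losses on which no algorithm does better, up to a factor $\log^{1/3}$. In particular, handover, attention weights, meta-learned initializations and stored warm starts cannot remove this floor.
- We extend both bounds to mini-batch gradients. For a fixed number of APs they again match up to a logarithmic factor.

Several tools are borrowed. Restarting is standard in nonstationary optimization [9]. Chains with hidden directions and soft projections come from Carmon et al. [10]; see [11] for a recent finite-sum construction. The cutoff at the front of a chain and the Bernoulli oracle follow Arjevani et al. [12]. Splitting links by parity follows [13], and Gaussian cap filters come from nearest-neighbor search [14]. The new step is to combine these into fixed smooth losses for which each modest change of membership activates work that nobody has started.

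## II. System Model

This section specifies the network, the mobility process and the admissible algorithms. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A. Network Setup

There are $N\ge2$ APs and $M=NS$ users. User $m$ has a loss $F_m:\mathbb R^d\to\mathbb R$. A *cluster* is any set $\mathcal C$ of $S$ users. We write
$$f_{\mathcal C}=\frac1S\sum_{m\in\mathcal C}F_m,\qquad f=\frac1M\sum_{m=1}^MF_m .$$
After edge round $t$, AP $i$ serves the cluster $\mathcal C_i^t$, whose loss is $f_i^t=f_{\mathcal C_i^t}$. The initial model is $0$. We use the following assumptions.

- **A1.** Every $F_m$ is $L$-smooth.
- **A2.** Mini-batch gradients are unbiased, with mean squared error at most $\sigma^2$.
- **A3.** $\|\nabla f_{\mathcal C}(w)-\nabla f(w)\|\le\epsilon_g$ for all clusters $\mathcal C$ and all $w$.
- **A4.** $f_{\mathcal C}(0)-\inf f_{\mathcal C}\le\Delta$ for all clusters $\mathcal C$.

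A3 and A4 are per-cluster forms of conditions that [1] imposes on averages over cells, and they imply those conditions. We work in the regime $0<\epsilon_g^2\le L\Delta$.

### B. User Mobility Model

In [1], users follow a Markov chain with transition matrix $\mathbf P$ while arrivals and departures balance in every cell. We make this precise as follows.

The initial partition is uniformly random. In round $t\ge1$, a matrix $\mathbf K^t$ is drawn independently of the past from a fixed law with mean $S\mathbf P$. Its entries are nonnegative integers, and all its row and column sums equal $S$. Independently for each cell $i$, the users are split uniformly at random into groups of sizes $K^t_{i1},\dots,K^t_{iN}$, and group $j$ goes to cell $j$. The moves are independent of the losses and of the algorithm's randomness.

Let $D_i^t=S-K_{ii}^t$ be the number of departures. We assume that
$$0<q/2\le1-P_{ii}\le q\le1/2,\qquad \operatorname{Var}D_i^t\le\mathbb ED_i^t. \tag{1}$$

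For example, take the linear graph of [1]. On each edge, independently, exchange $\lfloor qS/2\rfloor$ or $\lceil qS/2\rceil$ users, with mean $qS/2$. Then (1) holds, and interior cells have staying probability $p_s=1-q$.

### C. Algorithms and Performance Measure

In each round, every user makes at most $\kappa_1$ adaptive queries to its own loss and then moves. A query at $w$ draws a fresh sample $\xi$ and returns the gradient of the sample loss $F_m(\cdot\,;\xi)$ at $w$. The cloud aggregates every $\kappa_2$ rounds. After round $t$, AP $i$ publishes a model $w_i^t$. The *cluster error* over $T$ rounds is
$$\theta=\frac1{NT}\sum_{i=1}^N\sum_{t=0}^{T-1}\mathbb E\|\nabla f_i^t(w_i^t)\|^2. \tag{2}$$

For the lower bound we give the algorithm more power. A query also returns the value and all higher derivatives that exist. All responses and all positions are shared with everyone after each round, so AP $i$ knows $\mathcal C_i^t$ when it chooses $w_i^t$. Memory, messages and randomness are unrestricted. This class contains HFL and MACFL, with $\kappa_1$ counting their queries per round.

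Both of our bounds are expressed through
$$\Gamma=q\epsilon_gL\Delta,\qquad \mathcal E(\Gamma,\nu)=\min\Big\{\epsilon_g^2,\ \max\big\{\Gamma^{2/3},(\Gamma\nu)^{2/5}\big\}\Big\}. \tag{3}$$

## III. Restarted Cluster Training with Mobile Users

### A. Algorithm Description

We use the conventional access rule of [1], under which users who leave a cell are dropped.

> **Algorithm 1** (step size $\eta$, period $\tau$). Set $w_i^0=0$. In round $t$, each AP $i$ proceeds as follows.
>
> 1. *Local update.* Each $m\in\mathcal C_i^{t-1}$ computes the average $\hat g_m$ of $\kappa_1$ mini-batch gradients at $w_i^{t-1}$.
> 2. *Edge update.* Set $w_i^t=w_i^{t-1}-\frac\eta S\sum_{m\in\mathcal C_i^{t-1}\cap\mathcal C_i^t}\hat g_m$.
> 3. *Reset.* If $\tau$ divides $t$, set $w_i^t=0$.

### B. Convergence Analysis

The divergence inside a cluster needs no separate assumption.

**Lemma 1.** *Under A3, every cluster satisfies $\frac1S\sum_{m\in\mathcal C}\|\nabla F_m-\nabla f_{\mathcal C}\|^2\le4S\epsilon_g^2$ at every point.*

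*Proof:* See Appendix A.

**Lemma 2.** *Assume A1–A4 and let $\nu=\sigma^2/(S\kappa_1)$. If $q\le1/8$, $\eta\le1/L$ and $T\ge\tau$, then Algorithm 1 satisfies*
$$\theta\le C\Big(\frac{\Delta}{\eta\tau}+L\eta\nu+\frac\nu\tau+q\epsilon_g^2+(q\tau\epsilon_g)^2\Big). \tag{4}$$

*Proof:* See Appendix B.

Tuning (4) gives the upper bound. When mobility or noise is too large, we fall back on the global model.

**Theorem 1.** *Assume A1–A4. Let $\nu=\sigma^2/(S\kappa_1)$ and $\theta_+=\mathcal E(\Gamma,\nu)$. If*
$$T\ge\max\Big\{\lceil1/q\rceil,\ \frac{\kappa_2L\Delta}{\epsilon_g^2}\max\{1,\nu/\epsilon_g^2\}\Big\},$$
*then some algorithm achieves $\theta\le C\theta_+$. When $\theta_+<\epsilon_g^2/4$, Algorithm 1 does so.*

*Proof:* See Appendix C.

**Remark 1:** Only the conditional mean of the gradient drift accumulates in the proof. That mean has order $q\epsilon_g$, whereas the drift itself can have order $\sqrt q\,\epsilon_g$. Charging the whole drift in the same argument would give $q^{1/3}$ in place of $q^{2/3}$.

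## IV. A Lower Bound for All Algorithms

### A. Learning Task

The model has two parts, $w=(x,y)$. The part $x\in\mathbb R^M$ is a *pointer*. At any nearly stationary point of $f_{\mathcal C}$, it must point toward the unit vector
$$b_{\mathcal C}=S^{-1/2}\mathbf 1_{\mathcal C}.$$
The part $y$ holds a large family of sequential tasks, called *chains*. The direction of $x$ selects the chains that must be completed. Once enough users have been replaced, $x$ selects chains that no earlier query has touched.

We first work in normalized units. The parameters are $\gamma\ge1$, $\mu\ge2\gamma$, $\lambda\ge\mu$, an integer $n\ge1$, and $R=n\lambda$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$.

*1) Pointer.* Define scalar functions $r,\varphi,H$ that vanish at $0$ by
$$r'(s)=\min\{s/\mu,1\},\qquad \varphi'(s)=\min\{s/\mu,\,1,\,(2-s/R)_+\},$$
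$$H'(s)=\min\{1,(2+s/(S\mu))_+\}.$$
Here $r$ and $\varphi$ are defined on $[0,\infty)$ and $H$ on $\mathbb R$. Put
$$B_m(x)=\mu H\big(r(\|x\|)-\sqrt S\,x_m\big)-\gamma\varphi(\|x\|),\qquad B_{\mathcal C}=\frac1S\sum_{m\in\mathcal C}B_m .$$

**Lemma 3.** *Each $B_m$ is $6$-smooth, vanishes at $0$, and is at least $-2S\mu^2-2\gamma R$. For all clusters $\mathcal C,\mathcal C'$:*

*(a) $B_{\mathcal C}\ge-\mu^2/2-2\gamma R$ and $\|\nabla B_{\mathcal C}-\nabla B_{\mathcal C'}\|\le3\mu$.*

*(b) If $\|\nabla B_{\mathcal C}(x)\|<\gamma/2$, then $\|x\|>R$ and $\big\|x/\|x\|-b_{\mathcal C}\big\|\le2\gamma/\mu$.*

*Proof:* See Appendix D.

*2) Chain.* Take unit vectors $u_1,\dots,u_n\in\mathbb R^{d_0}$. For $v=(v_1,\dots,v_n)\in(\mathbb R^{d_0})^n$, let $s_0=1$ and
$$s_j=\frac{\langle u_j,v_j\rangle}{\sqrt{1+\|v_j\|^2}},\qquad Z_j=\sum_{k=j}^n\psi(2s_k)^2,\qquad V(v)=\sum_{j=1}^n\Big(\sqrt{1+\|v_j\|^2}-1\Big).$$
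For $\beta\in\mathbb R^n$ define
$$h^\beta(v)=\sum_{j=1}^n\psi(s_{j-1})\Big[-1-s_j+\beta_j\big(1-\psi(Z_j)\big)s_j\Big]. \tag{5}$$
For $J\le n$, the truncation $h^{\beta,J}$ keeps only the terms $j\le J$ in (5), and only the terms $k<J$ in each $Z_j$. For $J>n$ put $h^{\beta,J}=h^\beta$.

**Lemma 4.** *There is an absolute constant $\beta_0\in(0,1]$ for which the following hold.*

*(a) If $\|\beta\|_\infty\le1$, then $|h^\beta|\le3n$, $\|\nabla h^\beta\|\le C\sqrt n$ and $\|\nabla^2h^\beta\|\le C$. For all $\beta,\beta'$, the value and the gradient of $h^\beta-h^{\beta'}$ are bounded in norm by $C\|\beta-\beta'\|_\infty$.*

*(b) If $\|\beta\|_\infty\le\beta_0$ and $s_n<1/4$, then $\|\nabla(V+h^\beta)\|\ge1/6$.*

*(c) On the open set where $s_k<1/16$ for all $k\ge J$, we have $h^\beta=h^{\beta,J}$. The function $h^{\beta,J}$ involves no $u_k$ with $k>J$. If $\beta_J=1$, it does not involve $u_J$ either.*

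*Proof:* See Appendix E.

*3) Filters.* Given $g_1,\dots,g_Q\in\mathbb R^M$ and $x\ne0$, put
$$\zeta_a(x)=\lambda\langle g_a,x/\|x\|\rangle-\lambda^2,\qquad \mathcal A(x)=\{a:\zeta_a(x)>0\}.$$
Set $\mathcal A(0)=\emptyset$. We say that $x$ *activates* the indices in $\mathcal A(x)$.

**Lemma 5.** *For every $Y\ge1$ there are finitely many vectors $g_a$ and a number $W>0$ such that, for all unit vectors $z,z'$:*

*(a) $|\mathcal A(z)|\le2W$, and at least $W/2$ indices satisfy $\zeta_a(z)\ge1/4$.*

*(b) $\sum_{a\in\mathcal A(z)}\langle g_a,e\rangle^2\le2W\|e\|^2$ for all $e\perp z$.*

*(c) If $\lambda^2\|z-z'\|^2\ge8\ln(8Y)$, then $|\mathcal A(z)\cap\mathcal A(z')|\le W/(4Y)$.*

*Proof:* See Appendix F.

*4) Local losses.* Give each index $a$ its own block $y_a$ and its own chain $h_a^\beta$, with directions $u_{a,1},\dots,u_{a,n}$. Let $\chi_a(x)=\psi(\|x\|/R)\,\psi(\zeta_a(x))$, with $\chi_a(0)=0$. Define
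$$\Psi^\beta(x,y)=\frac1W\sum_{a=1}^Q\Big[V(\sqrt W y_a)+\chi_a(x)\,h_a^\beta(\sqrt Wy_a)\Big]. \tag{6}$$

**Lemma 6.** *There is an absolute constant $C_1\ge1$ with the following properties. If $\|\beta\|_\infty\le1$, then $\Psi^\beta$ is $C_1$-smooth, $\Psi^\beta(0)=0$, $\Psi^\beta\ge-6n$ and $\|\nabla_x\Psi^\beta\|\le C_1$. For all $\beta,\beta'$,*
$$\|\nabla\Psi^\beta-\nabla\Psi^{\beta'}\|\le C_1\|\beta-\beta'\|_\infty .$$

*Proof:* See Appendix G.

Let $\xi$ be Bernoulli with parameter $p\in(0,1]$. The sample loss of user $m$ is
$$F_m(w;\xi)=B_m(x)+\Psi^{\beta(m,\xi)}(x,y),\qquad \beta_j(m,\xi)=1-\frac\xi p\big(1-(-1)^{m+j}\big). \tag{7}$$
Since (6) is affine in $\beta$, the mean loss $F_m$ has $\beta_j=(-1)^{m+j}$. The case $p=1$ gives exact gradients.

### B. Analysis of the Error Floor

The last ingredient says that the future cluster cannot be guessed, even with many guesses.

**Lemma 7.** *Let $\ell\le t$ satisfy $q\ell\le1/2$ and $q\ell S\ge1$. Condition on the history through round $t-\ell$, and fix at most $Y$ points of $\mathbb R^M$. With probability at least*
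$$\frac1{128}-\frac{18}S-Ye^{-q\ell S/96},$$
*the vector $b_{\mathcal C_i^t}$ is at distance at least $\sqrt{q\ell/128}$ from all of these points.*

*Proof:* See Appendix H.

These lemmas yield the main result.

**Theorem 2.** *Let $\Lambda=\ln(8TM\kappa_1)$ and*
$$\theta_-=\mathcal E\Big(\frac{\Gamma}{\sqrt\Lambda},\ \frac{\sigma^2}{M\kappa_1}\Big).$$
*Suppose that*
$$\sqrt\Lambda\,\epsilon_g^2\le L\Delta,\qquad S\ge C\Lambda\,\epsilon_g^2/\theta_- . \tag{8}$$
*Then for every algorithm of Section II-C there are fixed finite-dimensional losses, satisfying A1–A4, on which $\theta\ge c\,\theta_-$. These losses have bounded gradients and satisfy $F_m(0)-\inf F_m\le\Delta+S\epsilon_g^2/L$.*

*Proof:* See Appendix I.

**Remark 2:** The exponent can be read off the construction, ignoring noise and logarithms. For accuracy $\theta$ we take $\mu\approx\epsilon_g/\sqrt\theta$, so the pointer has angular tolerance $1/\mu$. The cluster moves that far in $1/(q\mu^2)$ rounds, and the chains must be that long. Switching them on across an angle $1/\mu$, without displacing the pointer, needs a radius $R\approx1/(q\mu)$. The initial gap allows $R\approx L\Delta/\theta$. Equating the two gives $\theta^{3/2}\approx q\epsilon_gL\Delta$.

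**Remark 3:** Condition (8) restricts only the logarithm of the training time, and some such restriction is necessary. With exact gradients, an algorithm could eventually solve all $\binom MS$ cluster problems and then look up the answers.

Let $\theta^*$ be the infimum over algorithms of the worst-case value of (2) under A1–A4, with the dimension unrestricted.

**Corollary 1.** *Under the conditions of Theorems 1 and 2, with $\sigma=0$,*
$$c\min\Big\{\epsilon_g^2,\ \frac{(q\epsilon_gL\Delta)^{2/3}}{\Lambda^{1/3}}\Big\}\ \le\ \theta^*\ \le\ C\min\big\{\epsilon_g^2,\ (q\epsilon_gL\Delta)^{2/3}\big\}.$$
*For general $\sigma$ we have $c\theta_-\le\theta^*\le C\theta_+$, and $\theta_+/\theta_-\le\Lambda^{1/3}N^{2/5}$.*

## V. Performance Comparison

We compare the guarantees for exact gradients, under (8) and up to logarithmic factors.

### A. Impact of the Staying Probability

A user stays in a cell for about $1/q$ rounds. If this is below $L\Delta/\epsilon_g^2$, then in the worst case no cluster model improves on the order $\epsilon_g^2$ achieved by the global model.

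A target $\theta\ll\epsilon_g^2$ requires, and is achieved with, a stay of order $\epsilon_gL\Delta/\theta^{3/2}$ rounds. Training a static cluster from scratch takes only order $L\Delta/\theta$ rounds. Users must therefore stay longer than a full training run, by a factor $\epsilon_g/\sqrt\theta$.

### B. Comparison between HFL and MACFL

Theorem 2 covers the access rule, the local update and the attention weights of MACFL. Hence its mobility-free guarantee for the global model cannot extend to the cluster losses. Conversely, Algorithm 1 attains the two-thirds rate without handover and without the cloud.

### C. Scope

The lower bound is a worst-case statement, and its dimension is at least exponential in $\Lambda\epsilon_g^2/\theta_-$. It concerns the cluster loss before any adaptation by an individual user. Both theorems use the constant cluster sizes of Section II-B. The factor $\Lambda^{1/3}$, and the factor $N^{2/5}$ in the noise term, remain open.

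## VI. Conclusion

Mobility imposes an error floor on cluster models that persists even when every user can be queried in every round. With exact gradients, the floor has order $\min\{\epsilon_g^2,(q\epsilon_gL\Delta)^{2/3}\}$ up to a logarithmic factor, and a restarted conventional update attains the two-thirds rate. Convex losses, moderate dimension and predictable trajectories are natural settings in which a smaller floor may be possible.

## Appendix

### A. Proof of Lemma 1

Take a cluster $\mathcal C'$ disjoint from $\mathcal C$ and a bijection $\pi:\mathcal C\to\mathcal C'$. For any choice of signs, $\sum_{m\in\mathcal C}\pm(\nabla F_m-\nabla F_{\pi(m)})$ is $S$ times the difference of two cluster gradients. Its norm is therefore at most $2S\epsilon_g$. Averaging its square over the signs gives
$$\sum_{m\in\mathcal C}\|\nabla F_m-\nabla F_{\pi(m)}\|^2\le4S^2\epsilon_g^2 .$$
Now average over $\pi$. By Jensen's inequality, we may replace $\nabla F_{\pi(m)}$ by $\nabla f_{\mathcal C'}$. Replacing this center by the mean $\nabla f_{\mathcal C}$ can only decrease the sum. ∎

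### B. Proof of Lemma 2

Fix a cell $i$ and a round $t$, and condition on the past. Write $w=w_i^{t-1}$, $v=\nabla f_i^{t-1}(w)$ and $D=D_i^t$. Let $e_-$ be the sum of $(\nabla F_m(w)-v)/S$ over the departing users, and $e_+$ the same sum over the arriving users. The noiseless update direction $g$ and the new cluster gradient are
$$g=(1-D/S)v-e_-,\qquad \nabla f_i^t(w)=v-e_-+e_+ .$$

Given $\mathbf K^t$, the vectors $e_-$ and $e_+$ are independent. By Lemma 1, each has variance at most $4\epsilon_g^2D/S$. The first has mean zero, and by A3 the mean of the second has norm at most $2\epsilon_gD/S$. Since $D\le S$ and $\mathbb ED\le qS$,
$$\mathbb E\|e_-\|^2\le4q\epsilon_g^2,\qquad \mathbb E\|e_+\|^2\le8q\epsilon_g^2,\qquad \mathbb E\|e_+-e_-\|^2\le12q\epsilon_g^2 .$$
It follows that
$$\mathbb E\|g\|^2\le\|v\|^2+4q\epsilon_g^2,\qquad \mathbb E\|g-\nabla f_i^t(w)\|^2\le2q\|v\|^2+16q\epsilon_g^2,$$
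$$\mathbb E\|\nabla f_i^t(w)\|^2\ge\tfrac12\|v\|^2-12q\epsilon_g^2 .$$

Let $w^+$ be the updated model before any reset. Given the moves, the mini-batch noise is centered and has variance at most $\nu$. Smoothness, $\eta\le1/L$ and $q\le1/8$ give
$$\begin{aligned}\mathbb E[f_i^t(w^+)-f_i^t(w)]&\le\frac\eta2\,\mathbb E\big[\|g-\nabla f_i^t(w)\|^2-\|\nabla f_i^t(w)\|^2\big]+\frac{L\eta^2\nu}2\\&\le-\frac\eta8\|v\|^2+14\eta q\epsilon_g^2+\frac{L\eta^2\nu}2 .\end{aligned} \tag{9}$$

Put $U_i^t(w)=f_i^t(w)-f_i^t(0)$, which is at least $-\Delta$. The columns of $\mathbf P$ sum to one, and the difference of two cluster losses is $2\epsilon_g$-Lipschitz. Hence
$$\mathbb EU_i^t(w)=\sum_jP_{ji}U_j^{t-1}(w)\le U_i^{t-1}(w)+2q\epsilon_g\|w\|. \tag{10}$$

Consider one period of $\tau$ rounds starting from $0$, and let $A$ be the average of $\mathbb E\|v\|^2$ over it. The noise terms are orthogonal, so throughout the period
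$$\mathbb E\|w\|\le\eta\tau\sqrt{A+4q\epsilon_g^2}+\eta\sqrt{\tau\nu}.$$
Summing (9) and (10) over the period gives
$$\frac A8\le\frac\Delta{\eta\tau}+14q\epsilon_g^2+\frac{L\eta\nu}2+2q\tau\epsilon_g\Big(\sqrt{A+4q\epsilon_g^2}+\sqrt{\nu/\tau}\Big).$$
The last term is at most $(A+4q\epsilon_g^2)/16+17(q\tau\epsilon_g)^2+\nu/\tau$. Thus $A$ obeys (4). Completing the final period costs at most a factor of two. ∎

### C. Proof of Theorem 1

Since $L\Delta\ge\epsilon_g^2$, we have $\theta_+\ge q^{2/3}\epsilon_g^2$.

First suppose that $\theta_+<\epsilon_g^2/4$. Then $q<1/8$, $\Gamma\le\theta_+^{3/2}$ and $\Gamma\nu\le\theta_+^{5/2}$. Choose
$$\tau=\Big\lceil\frac{\sqrt{\theta_+}}{q\epsilon_g}\Big\rceil\le\lceil1/q\rceil,\qquad \eta=\frac1L\min\{1,\theta_+/\nu\},$$
with $\eta=1/L$ if $\nu=0$. The number being rounded is at least one. So each of $q\epsilon_g^2$, $L\eta\nu$ and $(q\tau\epsilon_g)^2/4$ is at most $\theta_+$. Moreover,
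$$\frac\Delta{\eta\tau}\le\frac{\Gamma}{\sqrt{\theta_+}}\max\{1,\nu/\theta_+\}\le\theta_+,\qquad \frac\nu\tau\le\frac{\Gamma\nu}{L\Delta\sqrt{\theta_+}}\le\frac{\theta_+^2}{L\Delta}\le\theta_+ .$$
Lemma 2 now gives the claim.

Otherwise, let every AP publish the global model. The cloud takes one SGD step per cloud period, using gradients from all users, who upload to whichever AP they reach. Take $\eta=\min\{1,\epsilon_g^2/\nu\}/L$. By the descent lemma, the average of $\mathbb E\|\nabla f\|^2$ over the periods is at most
$$\frac{2\Delta\kappa_2}{\eta T}+L\eta\nu\le3\epsilon_g^2 .$$
A3 then gives $\theta\le C\epsilon_g^2\le4C\theta_+$. ∎

### D. Proof of Lemma 3

The functions $r(\|x\|)$ and $\varphi(\|x\|)$ are $1$-Lipschitz and $1/\mu$-smooth. The derivative $H'$ lies in $[0,1]$ and is $1/(S\mu)$-Lipschitz. So the smoothness constant of $B_m$ is at most $(1+\sqrt S)^2/S+1+\gamma/\mu\le6$.

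The lower bounds on $B_m$ and $B_{\mathcal C}$ follow from $H(s)\ge\max\{s,-2S\mu\}$, $r(s)\ge s-\mu/2$ and $\varphi\le2R$.

Write $b=b_{\mathcal C}$, $z=x/\|x\|$ and $\omega_m=H'(r(\|x\|)-\sqrt Sx_m)$. Let $\bar\omega$ be the mean of $\omega_m$ over $\mathcal C$, and let $\mathbf e_m$ be the $m$-th coordinate vector. Then
$$G:=\nabla B_{\mathcal C}(x)=(\mu\bar\omega r'-\gamma\varphi')z-\frac\mu{\sqrt S}\sum_{m\in\mathcal C}\omega_m\mathbf e_m .$$
Changing $\mathcal C$ changes the first term by at most $\mu$ and the second by at most $2\mu$. This proves (a).

For (b), suppose that $\|G\|<\gamma/2$. If $\|x\|\le\mu$, then every $\omega_m=1$, and $G=(1-\gamma/\mu)x-\mu b$ has norm at least $\gamma$. Hence $\|x\|>\mu$, so $r'=1$ and $r=\|x\|-\mu/2$. In particular, $\omega_m=1$ whenever $\sqrt Sz_m\le1$. Therefore $\omega_m(1-\sqrt Sz_m)\ge1-\sqrt Sz_m$ for every $m$, and
$$\begin{aligned}\langle G,z-b\rangle&=(\mu\bar\omega-\gamma\varphi')(1-\langle z,b\rangle)+\frac\mu S\sum_{m\in\mathcal C}\omega_m(1-\sqrt Sz_m)\\&\ge(\mu-\gamma)(1-\langle z,b\rangle)\ge\frac\mu4\|z-b\|^2 .\end{aligned}$$
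Thus $\|z-b\|\le2\gamma/\mu\le1$, and so $\langle z,b\rangle\ge1/2$. If $\|x\|\le R$, then $\varphi'=1$ and
$$\langle G,b\rangle=(\mu\bar\omega-\gamma)\langle z,b\rangle-\mu\bar\omega\le-\gamma/2,$$
which is a contradiction. ∎

### E. Proof of Lemma 4

(a) As a function of $s\in[-1,1]^n$, $h^0$ has absolute value at most $2n$. Its partial derivatives are bounded, and its Hessian is tridiagonal with bounded entries.

Let $E_j=\psi(s_{j-1})(1-\psi(Z_j))s_j$. Its support lies in $\{s_{j-1}\ge1/8,\ Z_j\le1/4\}$. These sets are pairwise disjoint, because $s_{j'-1}\ge1/8$ forces $Z_j\ge1$ for all $j<j'$. Also, $\|\nabla_sZ_j\|^2\le CZ_j$, and $\nabla_s^2Z_j$ is diagonal and bounded. Hence $\sum_j\beta_jE_j$ has absolute value at most $\|\beta\|_\infty$, and its gradient and Hessian have norm at most $C\|\beta\|_\infty$.

Each $s_j$ depends only on $v_j$ and has bounded first and second derivatives. The chain rule now gives (a).

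(b) Let $j$ be the first index with $s_j<1/4$. Then $\psi(s_{j-1})=1$. Since $\psi'\ge0$ and all $1+s_k\ge0$, we have $A:=-\partial h^0/\partial s_j\ge1$.

Put $s=s_j$, $\delta=(1+\|v_j\|^2)^{-1/2}$ and $\pi=\delta v_j$. Then $s^2\le\|\pi\|^2=1-\delta^2$. The $j$-th block of $\nabla(V+h^0)$ is $G=\pi-A\delta(u_j-s\pi)$, and
$$\langle G,\pi-u_j\rangle=1-\delta^2-s+A\delta(1-s^2-s\delta^2)\ge(1-s)(1+\delta^3)-\delta^2\ge\frac5{12}.$$
The last step uses $1-s\ge3/4$ and $\delta^2\le(1+2\delta^3)/3$. Since $\|\pi-u_j\|\le2$, we get $\|G\|\ge5/24$. By (a), a small enough $\beta_0$ changes the gradient by at most $1/24$.

(c) On the stated set, $\psi(s_k)=\psi(2s_k)=0$ for all $k\ge J$, so $h^\beta=h^{\beta,J}$. In $h^{\beta,J}$, the variable $s_J$ occurs only in the term $(\beta_J-1)\psi(s_{J-1})s_J$. ∎

### F. Proof of Lemma 5

Let $g$ be a standard Gaussian vector in $\mathbb R^M$. Let $\bar\Phi$ be the Gaussian tail function and $p_\lambda=\bar\Phi(\lambda)$. We use the Mills ratio bounds $s\le-\bar\Phi'(s)/\bar\Phi(s)\le s+1/s$ for $s>0$. Since $\lambda\ge2$,
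$$\Pr\{\langle g,z\rangle\ge\lambda+1/(4\lambda)\}\ge e^{-3/8}p_\lambda\ge\tfrac23p_\lambda .$$
For $e\perp z$, independence gives
$$\mathbb E\big[\langle g,e\rangle^2\mathbf 1\{\langle g,z\rangle>\lambda\}\big]=p_\lambda\|e\|^2 .$$
If $\|z-z'\|=\delta$, then $\|z+z'\|=2\sqrt{1-\delta^2/4}$. The probability that both $\langle g,z\rangle$ and $\langle g,z'\rangle$ exceed $\lambda$ is therefore at most
$$\Pr\{\langle g,z+z'\rangle>2\lambda\}\le\bar\Phi(\lambda+\lambda\delta^2/8)\le p_\lambda e^{-\lambda^2\delta^2/8}.$$
In case (c), this is at most $p_\lambda/(8Y)$.

Now draw $g_1,\dots,g_Q$ independently. We use the uniform law of large numbers [15]: for an integrable function $\phi$, the empirical means of $\phi\mathbf 1_B$ converge almost surely to their expectations, uniformly over all sets $B$ that are intersections of at most two half-spaces. Apply it to $\phi=1$ and to the entries of $gg^{\mathsf T}$.

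For large $Q$, some realization reproduces all the quantities above within $p_\lambda/(8Y)$, uniformly over unit $z,z',e$. Taking $W=Qp_\lambda$ proves (a)–(c). ∎

### G. Proof of Lemma 6

If $a\notin\mathcal A(x)$ or $\|x\|<R/8$, then $\chi_a$ vanishes near $x$. So assume $\|x\|\ge R/8$. Let $z=x/\|x\|$, let $e$ be a unit vector, and let $e^\perp$ be its component orthogonal to $z$. Put $G_a=|\langle g_a,e^\perp\rangle|$. Direct differentiation gives
$$\partial_e\zeta_a=\frac{\lambda\langle g_a,e^\perp\rangle}{\|x\|},\qquad \partial_e^2\zeta_a=-\frac{\lambda\big(2\langle z,e\rangle\langle g_a,e^\perp\rangle+\|e^\perp\|^2\langle g_a,z\rangle\big)}{\|x\|^2}.$$
Wherever $\psi'(\zeta_a)\ne0$, we have $0<\langle g_a,z\rangle\le2\lambda$. Since $R=n\lambda$,
$$|\partial_e\chi_a|\le C(1+G_a)/n,\qquad |\partial_e^2\chi_a|\le C(1+G_a^2)/n^2 .$$
Lemma 5(a) and (b) then imply
$$\frac1W\sum_a\chi_a\le2,\qquad \frac1W\sum_a|\partial_e\chi_a|\le\frac Cn,\qquad \frac1W\sum_a\big(|\partial_e\chi_a|^2+|\partial_e^2\chi_a|\big)\le\frac C{n^2}. \tag{11}$$

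Combining (11) with Lemma 4(a) and $V\ge0$ gives
$$\Psi^\beta\ge-6n,\qquad |\partial_e\Psi^\beta|\le C,\qquad |\partial_e^2\Psi^\beta|\le C/n,$$
$$\|\partial_e\nabla_y\Psi^\beta\|^2=\frac1W\sum_a|\partial_e\chi_a|^2\|\nabla h_a^\beta\|^2\le C/n .$$
The Hessian in $y$ is block diagonal, with bounded blocks $\nabla^2V+\chi_a\nabla^2h_a^\beta$. So the full Hessian is bounded. Clearly $\Psi^\beta(0)=0$. The last claim follows from the first two bounds in (11) and the difference bounds in Lemma 4(a). ∎

### H. Proof of Lemma 7

Let $\mathcal C=\mathcal C_i^{t-\ell}$, $\mathcal G=\mathcal C\setminus\mathcal C_i^t$ and $k=|\mathcal G|$. The number $k$ is at most the total number of departures from cell $i$ in these $\ell$ rounds. By (1), that total has mean and variance at most $q\ell S\le S/2$. Hence
$$\mathbb Ek^2\le2(q\ell S)^2,\qquad \Pr\{k>2S/3\}\le18/S .$$

A member of $\mathcal C$ that moves exactly once belongs to $\mathcal G$. Therefore
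$$\mathbb Ek\ge S\ell\,\frac q2\,(1-q)^{\ell-1}\ge\frac{q\ell S}4 .$$
The Paley–Zygmund inequality gives $\Pr\{k\ge q\ell S/8\}\ge1/128$.

Condition on a value $k\in[q\ell S/8,\,2S/3]$. By exchangeability, $\mathcal G$ is a uniform $k$-subset of $\mathcal C$. Fix a point $z$. Call a $k$-set $\mathcal G$ *close* if $S^{-1/2}\mathbf 1_{\mathcal C\setminus\mathcal G}$ is within $\frac14\sqrt{k/S}$ of $z$ on the coordinates in $\mathcal C$.

Two close sets have symmetric difference at most $k/4$, so they share at least $7k/8$ elements. A uniform $k$-set meets a fixed $k$-set in at most $2k/3$ elements on average. By Hoeffding's inequality for sampling without replacement [16], it is close with probability at most
$$e^{-2k(5/24)^2}\le e^{-k/12}.$$
If $\mathcal G$ is not close, then $\|b_{\mathcal C_i^t}-z\|>\frac14\sqrt{k/S}\ge\sqrt{q\ell/128}$. A union bound over the points completes the proof. ∎

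### I. Proof of Theorem 2

*Step 1: Parameters.* Put $Y=TM\kappa_1$ and $\nu=\sigma^2/(M\kappa_1)$. Fix the absolute constants
$$C_0=C_1+6,\qquad \gamma=2C_1+2,\qquad C_2=128(2\gamma+3)^2 .$$
Let $C_3\ge2\sqrt{C_2}$ be a further absolute constant, chosen in Step 2. Set
$$\mu=\frac{C_3\epsilon_g}{\sqrt{\theta_-}},\qquad \lambda=\mu\sqrt\Lambda,\qquad \alpha=\frac{\epsilon_g}{C_0\mu},\qquad p=\frac{4C_1^2\alpha^2}{\sigma^2+4C_1^2\alpha^2},$$
$$\ell=\Big\lceil\frac{C_2}{q\mu^2}\Big\rceil,\qquad \rho=\min\{1,1000M\kappa_1p\},\qquad n=1+\lfloor\rho\ell\rfloor .$$
Then $\lambda\ge\mu\ge C_3\ge2\gamma$ and $q\ell\le\max\{q,2C_2/\mu^2\}\le1/2$. The actual sample losses are the rescaled functions
$$w\ \mapsto\ \frac{C_0\alpha^2}{L}\,F_m\Big(\frac{Lw}{C_0\alpha};\xi\Big).$$
This rescaling multiplies gradients by $\alpha$ and smoothness constants by $L/C_0$.

*Step 2: Assumptions.* Lemmas 3 and 6 give A1. The noise variance is at most $4C_1^2\alpha^2(1-p)/p=\sigma^2$, which gives A2. Two cluster gradients differ by at most $\alpha(3\mu+2C_1)\le\epsilon_g$. Since $f$ is an average of cluster losses, A3 follows.

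The initial gap of any cluster is at most
$$\frac1{C_0L}\Big(\frac{\epsilon_g^2}2+(2\gamma+6)\frac{\epsilon_g^2R}{\mu^2}\Big).$$
Since $\alpha^2\le\theta_-$, we have $\rho\le C\min\{1,\theta_-/\nu\}$, where the minimum is $1$ if $\nu=0$. By (3), this implies $\rho\,\theta_-^{3/2}\le C\Gamma/\sqrt\Lambda$. Using $n\le2+\rho C_2/(q\mu^2)$ and (8), we obtain
$$\frac{\epsilon_g^2R}{\mu^2}=\frac{\epsilon_g^2n\sqrt\Lambda}\mu\le\frac{2\sqrt\Lambda\,\epsilon_g^2}{C_3}+\frac{C_2\sqrt\Lambda\,\rho\,\theta_-^{3/2}}{C_3^3\,q\epsilon_g}\le\frac{CL\Delta}{C_3}.$$
Here $C$ does not depend on $C_3$, so a large $C_3$ gives A4. The bound on $B_m$ in Lemma 3 gives the stated individual gap in the same way. All gradients in (7) are bounded.

From now on we work in normalized units and fix $i$ and $t<T$. Draw all entries of all $u_{a,j}$ independently and uniformly from $\{\pm d_0^{-1/2}\}$. Choose $d_0$ so that
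$$(Y+1)Qn\,e^{-d_0/512}\le10^{-3}.$$

*Step 3: Progress along the chains.* We define a virtual run of the algorithm. Every user keeps a *level* $J_a$ for each index $a$, initially $1$. A query by user $m$ at $(x,y)$ is answered from (7), with each $h_a^\beta$ replaced by $h_a^{\beta,J_a}$. The user then increases $J_a$ by one exactly when
$$a\in\mathcal A(x),\qquad \xi=1,\qquad m+J_a\text{ is odd}. \tag{12}$$
After each round, every user's level for $a$ is replaced by the maximum over all users. We treat the output $w_i^t$ as one more query, issued at these common levels.

Because of the parity condition, a user increases a given level at most once per round. So the common level of $a$ rises by at most one per round. It rises only if some query in that round has $\xi=1$ and activates $a$.

If (12) fails, then either $\chi_a$ vanishes near $x$ or $\beta_{J_a}(m,\xi)=1$. By Lemma 4(c), a response therefore involves $u_{a,k}$ only if the user's updated level exceeds $k$.

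Now change $u_{a,k}$ and keep all other randomness fixed. A user whose level for $a$ is at most $k$ has seen no response that involves $u_{a,k}$. By induction along the run, its view and its levels are unchanged. Thus, for each query slot, the event $\{J_a\le k\}$ and the point queried on that event do not depend on $u_{a,k}$. Hoeffding's inequality gives
$$\Pr\{J_a\le k\ \text{ and }\ s_{a,k}\ge1/16\}\le e^{-d_0/512},$$
where $s_{a,k}$ is the $k$-th coordinate of chain $a$ at the queried point.

Hence, with probability at least $1-10^{-3}$, every query and the output satisfy
$$s_{a,k}<1/16\qquad\text{for all }a\text{ and all }k\text{ with }J_a\le k\le n. \tag{13}$$
On this event, Lemma 4(c) shows that every virtual response equals the true response. The virtual and real runs then coincide.

*Step 4: Unfinished chains.* Call a query *old* if it was made in a round up to $t-\ell$. There are none if $t\le\ell$. Write $b=b_{\mathcal C_i^t}$, and consider three further events.

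1. Every old query with pointer $x'\ne0$ satisfies $\big\|x'/\|x'\|-b\big\|\ge(2\gamma+3)/\mu$.
2. At most $1000\,\ell M\kappa_1p$ of the remaining queries up to round $t$ have $\xi=1$.
3. The parities are balanced: $\big|S^{-1}\sum_{m\in\mathcal C_i^t}(-1)^m\big|\le\beta_0$.

For event 1, note that $\sqrt{q\ell/128}\ge(2\gamma+3)/\mu$ and $q\ell S\ge C_2S/\mu^2$. Lemma 7 and (8), with a large enough constant, give probability at least $1/128-2\cdot10^{-3}$. Event 2 fails with probability at most $10^{-3}$ by Markov's inequality. Event 3 fails with probability at most $2/(S\beta_0^2)\le10^{-3}$, because $\mathcal C_i^t$ is a uniform cluster. So all three events and (13) hold together with probability at least $1/500$.

Assume that they hold. Write $w_i^t=(x,y)$, and suppose that $\|\nabla f_i^t(x,y)\|<1/12$. Lemma 6 gives $\|\nabla B_{\mathcal C_i^t}(x)\|<\gamma/2$. By Lemma 3(b), $\|x\|>R$ and the direction of $x$ is within $2\gamma/\mu$ of $b$.

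By event 1, the direction of $x$ is at distance at least $3/\mu>\sqrt{8\Lambda}/\lambda$ from every old direction. Lemma 5(c) shows that the old queries together activate at most $W/4$ members of $\mathcal A(x)$. By Lemma 5(a), at least $W/4$ indices therefore have $\chi_a(x)=1$ and were activated by no old query.

By Step 3 and event 2, each of these indices has level at most $1+\lfloor\rho\ell\rfloor=n$. So (13) gives $s_{a,n}<1/16$ for each of them. Event 3 allows us to apply Lemma 4(b), and
$$\|\nabla_yf_i^t(x,y)\|^2\ge\frac1W\cdot\frac W4\cdot\frac1{36}=\frac1{144}.$$
This contradicts the supposition.

After rescaling, we have shown for every $i$ and every $t<T$ that
$$\mathbb E\|\nabla f_i^t(w_i^t)\|^2\ge\frac{\alpha^2}{144\cdot500}=c\,\theta_- .$$
The distribution of the instance does not depend on $i$ or $t$. Averaging over both, we find a fixed choice of the directions $u_{a,j}$ for which $\theta\ge c\,\theta_-$. ∎
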